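# HIGHER-ORDER SMOOTHNESS CONSTANTS OF LORENTZ INVARIANT FUNCTIONS ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lorentz invariant function on $\mathbb R^n\times\mathbb R$, $n\ge2$, has the form $f\circ\beta$, where $f$ is a symmetric function of two variables and $\beta(x,t)=(t+\|x\|,t-\|x\|)/\sqrt2$. Suppose that the domain $C$ of $f$ is open and convex. It is known that the Hessians of $f$ and $f\circ\beta$ have the same uniform operator norm. We determine, up to absolute constants, the largest ratio between the norms of their $k$-th derivatives, for every such $C$ and every $k\ge2$. If $C=\mathbb R^2$, the ratio is bounded independently of $k$. Otherwise its order is $\log k+\min\{\sigma^{1/2},k^{1/4}\}$, where $\sigma$ measures how widely $\beta^{-1}(C)$ opens at the ends of its axis. In particular, the order is $\log k$ on the Lorentz cone and $k^{1/4}$ on a ball.

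**Key words and phrases:** Lorentz cone, Lorentz invariant function, spectral function, higher-order derivative, Lipschitz constant, wave equation.

**AMS Subject Classification.** Primary 26B05, 26D10; Secondary 42B15, 58C25, 90C25.

## 1. Introduction and notation

Fix $n\ge2$ and give $\mathbb R^n\times\mathbb R$ the Euclidean norm. A function $g(x,t)$ is *Lorentz invariant* if orthogonal transformations of $x$ leave it unchanged. These are the functions $g=f\circ\beta$, where $f$ is symmetric in its two arguments and
$$\beta(x,t)=\frac1{\sqrt2}\,(t+\|x\|,\ t-\|x\|).$$
In what follows the domain $C\subseteq\mathbb R^2$ of $f$ is always nonempty, open, convex and symmetric.

For a $C^k$ function $G$ on an open convex set $U$ put
$$|G|_{k,U}=\sup\{\,|\nabla^kG(z)[v]^k| \;:\; z\in U,\ \|v\|=1\},$$
where $[v]^k$ stands for $[v,\dots,v]$. By a theorem of Banach [2], a real symmetric multilinear form on a Euclidean space attains its operator norm at equal arguments. Thus, for real $G$, the number $|G|_{k,U}$ is the Lipschitz constant of $\nabla^{k-1}G$, which enters the complexity bounds for high-order optimization methods [7]. Let $\kappa_k(C)$ be the least constant such that
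$$|f\circ\beta|_{k,\beta^{-1}(C)}\le\kappa_k(C)\,|f|_{k,C}\qquad\text{for all symmetric } f\in C^k(C).$$

Sendov [10] showed that many first and second order properties pass between $f$ and $f\circ\beta$. His gradient formula gives $\kappa_1(C)=1$, and his comparison of the extreme eigenvalues of the two Hessians over a convex set [10, Corollary 7.5] gives $\kappa_2(C)=1$. We ask what becomes of that corollary in order $k$, and whether the set $C$ continues to play no role.

It is convenient to rotate the plane. Put $F(a,t)=f\big((t+a)/\sqrt2,(t-a)/\sqrt2\big)$. Then $F$ is even in $a$ and $g(x,t)=F(\|x\|,t)$. The domain of $F$ is
$$D=\{(a,t): t\in I,\ |a|<R(t)\},$$
where $I$ is an open interval and $R$ is either positive, finite and concave, or identically $+\infty$. Since $F$ is the restriction of $g$ to a plane, $\kappa_k(C)\ge1$. Define the *aperture* of $C$ by
$$\sigma=\sigma(C)=\sup_{t\in I}\frac{R(t)}{\operatorname{dist}(t,\mathbb R\setminus I)}\in[0,+\infty],$$
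with $\sigma=0$ if $I=\mathbb R$. At each finite end of its axis, the set $\beta^{-1}(C)=\{t\in I,\ \|x\|<R(t)\}$ has a circular tangent cone, and $\sigma$ is the largest tangent of the half-angles of these cones. So $\sigma=\infty$ exactly when one of them is a half-space.

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. These constants never depend on $n$, $k$ or $C$.

THEOREM 1.1. *Let $n\ge2$ and $k\ge2$, and let $C\subseteq\mathbb R^2$ be nonempty, open, convex and symmetric.*

*(i) If $C=\mathbb R^2$, then $\kappa_k(C)\asymp1$.*

*(ii) If $C\ne\mathbb R^2$, then $\kappa_k(C)\asymp\log k+\min\{\sigma(C)^{1/2},\,k^{1/4}\}$.*

Hence, for a fixed convex domain, exactly three rates of growth occur.

| $\beta^{-1}(C)$ | aperture | order of $\kappa_k(C)$ |
|---|---|---|
| the whole space | $0$ | $1$ |
| an infinite cylinder; the open Lorentz cone | $0$; $1$ | $\log k$ |
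| a ball; a half-space | $\infty$ | $k^{1/4}$ |

We do not find the exact values of $\kappa_k(C)$, but Proposition 6.4 shows that they exceed $1$ for all $k\ge3$ and all $C$. When $n=2$, the space is isometric to that of the real symmetric $2\times2$ matrices with the Frobenius norm, and $\beta$ is the eigenvalue map. The theorem therefore covers spectral functions of these matrices.

That spectral functions inherit $C^k$ smoothness is classical; see Ball [1], Sylvester [12] and [3]. Formulae for their derivatives are studied in [11]. Rainer [8] treats ultradifferentiable classes, which involve all orders at once but do not detect factors exponential in $k$. For radial functions, where $t$ is absent, Rodomanov and Nesterov [9] study the smoothness constants of powers of the norm, and Mihula and Vybíral [6] give an exact formula for the Frobenius norm of the $k$-th derivative. For trace functions, which correspond to separable $f$, Heinävaara [4] obtains a representation by a positive measure, with consequences for derivatives of every order. We know of no earlier determination of the growth of $\kappa_k(C)$ for any $C$, or of its dependence on $C$.

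Section 2 gives a formula for $\nabla^kg$. The upper bounds in Theorem 1.1 are Theorems 3.1, 4.2 and 5.2, and the lower bounds are Theorems 6.2 and 6.3. We often use the fact that translations and reflections of the $t$-axis, and dilations of the plane, preserve both $\kappa_k$ and $\sigma$.

## 2. A formula for the higher-order derivatives

Let $\alpha\in\mathbb R$ and $\gamma\ge0$. Let $Q(a,b)$ be a function on $[-1,1]\times\mathbb R$ that is continuous together with its partial derivatives $Q_b$ and $Q_{bb}$. Define
$$LQ=\frac{\gamma^2}{2\pi}\int_{-1}^1\!\int_{-1}^1Q_{bb}\big(a,\ \alpha a+\gamma u\sqrt{1-a^2}\big)\sqrt{1-u^2}\,du\,da,$$
$$\Lambda Q=\Lambda_{\alpha,\gamma}Q=\tfrac12\big(Q(1,\alpha)+Q(-1,-\alpha)\big)+LQ.$$
Both functionals are unchanged when $Q(a,b)$ is replaced by $Q(-a,-b)$. The next lemma is a form of Poisson's classical solution of the wave equation in the plane.

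LEMMA 2.1. *Let $\xi,\eta\in\mathbb C$. Then $\Lambda(\xi a+\eta b)^m$ equals $\big((\xi+\alpha\eta)^2+\gamma^2\eta^2\big)^{m/2}$ for even $m$, and $0$ for odd $m$. Consequently*
$$\Lambda e^{\xi a+\eta b}=\cosh\sqrt{(\xi+\alpha\eta)^2+\gamma^2\eta^2}.\tag{2.1}$$

*Proof.* Put $w=b-\alpha a$. By parity, $\Lambda(a^iw^j)=0$ unless $i$ and $j$ are both even. Clearly $\Lambda a^{2i}=1$. For $j\ge1$, with $\mathrm B$ the beta function,
$$\Lambda(a^{2i}w^{2j})=\frac{2j(2j-1)\gamma^{2j}}{2\pi}\,\mathrm B\big(i+\tfrac12,j\big)\,\mathrm B\big(j-\tfrac12,\tfrac32\big)=\gamma^{2j}\binom{i+j}{j}\Big/\binom{2i+2j}{2j}.$$
Now expand $(\xi a+\eta b)^m=((\xi+\alpha\eta)a+\eta w)^m$. Summing the exponential series gives (2.1). □

THEOREM 2.2. *Let $F\in C^k(D)$ be even in $a$. Then $g(x,t)=F(\|x\|,t)$ is of class $C^k$. Write $x=re$ with $r\ge0$ and $\|e\|=1$. For a direction $(y,\tau)$ put $\alpha=e^Ty$ and $\gamma=\|y-\alpha e\|$. Then*
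$$\nabla^kg(x,t)[(y,\tau)]^k=\Lambda_{\alpha,\gamma}P,\qquad\text{where}\quad P(a,b)=\nabla^kF(ra,t)[(b,\tau)]^k.\tag{2.2}$$

*Proof.* We have $\|x+sy\|^2=(r+\alpha s)^2+\gamma^2s^2$. If $F$ is a polynomial, Lemma 2.1 gives
$$g(x+sy,t+s\tau)=\Lambda\big[F(ra+sb,t+s\tau)\big],$$
and we differentiate at $s=0$. A general $F$ is a limit, in the $C^k$ sense on compact subsets of $D$, of polynomials even in $a$. By (2.2) in all orders up to $k$, the derivatives of the corresponding functions $g$ converge locally uniformly. Both assertions follow. □

LEMMA 2.3. *Suppose that $Q(-a,-b)=Q(a,b)$. Put $b_u(\phi)=\alpha\cos\phi+u\gamma\sin\phi$ and*
$$\Delta(h)=\int_0^\pi\frac{Q(\cos\phi,b_1(\phi))-Q(\cos\phi,b_{1-h}(\phi))}{\sin\phi}\,d\phi .$$

*(i) We have $|LQ|\le\int_0^1|\Delta(h)|\,h^{-3/2}\,dh$.*

*(ii) If $|Q|\le w(\phi)$ and $|Q_b|\le\omega w(\phi)$ at the points $(\cos\phi,b_u(\phi))$, $0\le u\le1$, then*
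$$|LQ|\lesssim\int_0^\pi\Big(\frac{\omega\gamma}{\sin\phi}\Big)^{1/2}w(\phi)\,d\phi.$$

*Proof.* Let
$$S(u)=\int_0^\pi\frac{Q(\cos\phi,b_u(\phi))-Q(\cos\phi,b_0(\phi))}{\sin\phi}\,d\phi.$$
This function is $C^2$, and the substitution $\phi\mapsto\pi-\phi$ shows that it is even. Putting $a=\cos\phi$ in the definition of $L$ and integrating by parts twice, we get
$$LQ=\frac1\pi\int_0^1\sqrt{1-u^2}\,S''(u)\,du=\frac1\pi\int_0^1\frac{S(1)-S(u)}{(1-u^2)^{3/2}}\,du.$$
This proves (i). In (ii), the numerator in $\Delta(h)$ is at most $w(\phi)\min\{2,\omega\gamma h\sin\phi\}$ in absolute value, and $\int_0^\infty\min\{2,ch\}h^{-3/2}dh=4\sqrt{2c}$. □

## 3. Upper bound - the general case

By continuity it suffices to bound (2.2) when $r$, $\gamma$ and $\tau$ are nonzero. We may translate and dilate so that $(r,t)=(1,0)$, and change the sign of the direction so that $\alpha\ge0$. Thus in Sections 3–5 we assume that
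$$\begin{gathered}(1,0)\in D,\qquad |F|_{k,D}\le1,\qquad P(a,b)=\nabla^kF(a,0)[(b,\tau)]^k,\\ \alpha=\rho\cos\psi,\qquad\gamma=\rho\sin\psi,\qquad\rho^2+\tau^2=1,\qquad0<\rho<1,\qquad0<\psi\le\pi/2 .\end{gathered}\tag{3.1}$$
Then $P(-a,-b)=P(a,b)$, and Banach's theorem gives
$$|P|\le(b^2+\tau^2)^{k/2},\qquad|P_b|\le k(b^2+\tau^2)^{(k-1)/2}.\tag{3.2}$$
In particular $|\Lambda P|\le1+|LP|$, so only $LP$ has to be estimated.

For $0<\phi<\pi$ we write $p=\sin\phi$ and $q=|\sin(\phi-\psi)|$. With primes denoting derivatives in $\phi$, we have for $0\le u\le1$
$$|b_u|\le\rho,\qquad|b_1'|=\rho q,\qquad|b_u'-b_1'|\le(1-u)\gamma,\qquad\sin\psi\le p+q.\tag{3.3}$$

THEOREM 3.1. *For every $C$ and every $k\ge2$ we have $\kappa_k(C)\lesssim k^{1/4}$.*

*Proof.* By (3.3), for $0\le u\le 1$,
$$\rho^2-b_u^2=(b_u')^2+(1-u^2)\gamma^2\ge(b_u')^2+(1-u)^2\gamma^2\ge\tfrac12\rho^2q^2 .$$
So $b_u^2+\tau^2\le1-\rho^2q^2/2$. By (3.2), Lemma 2.3(ii) applies with $\omega=k$ and
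$$w=\exp(-k\rho^2q^2/8)\lesssim(k\rho^2q^2)^{-1/4}.$$
Using $\sin\psi\le p+q$ we obtain
$$|LP|\lesssim k^{1/4}\int_0^\pi\Big(\frac{\sin\psi}{pq}\Big)^{1/2}d\phi\le k^{1/4}\int_0^\pi\big(p^{-1/2}+q^{-1/2}\big)\,d\phi\lesssim k^{1/4}.\qquad\square$$

## 4. Upper bound - the case of finite aperture

The last proof used the bound on $\nabla^kF$ only along the segment $[-1,1]\times\{0\}$. We now use the room around this segment.

Assume (3.1) and $\sigma<\infty$, and put $A=\max\{1,\sigma\}$. Since $R(0)>1$, the interval $I$ contains $[-1/A,1/A]$. Hence $D$ contains the rhombus
$$K=\{(a,t):|a|+A|t|\le1\}.$$
In this section the bound on $\nabla^kF$ is needed only on $K$. Approximating $F$ there and multiplying by a factor close to $1$, we may suppose that $F$ is a polynomial.

LEMMA 4.1. *Let $0\le u\le1$, and let $J\subset(0,\pi)$ be a compact interval on which $|b_u'|\ge\rho q/2>0$. Then*
$$\gamma\Big|\int_JP_b(\cos\phi,b_u(\phi))\,d\phi\Big|\lesssim\max_J\frac{\sin\psi}{q}+\int_J\Big(\frac{\sin\psi}{pq}+\frac{\sin\psi}{q^2}+k\gamma\,e^{-k\rho pq/(8A)}\Big)d\phi .$$

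*Proof.* Put $X=b\,\partial_a+\tau\,\partial_t$ and $\mathcal P(z,b)=X^kF(z)$ for $z=(a,t)$. Since $\mathcal P_b=k\,\partial_aX^{k-1}F$, we have
$$X\mathcal P_b=k\,\mathcal P_a.\tag{4.1}$$
This is a form of John's equation [5].

Write $b=b_u(\phi)$, let $\epsilon$ be the sign of $b'$ on $J$, and put $m=|b'|/p$ and $\ell=p^2/(4A)$. Note that $\ell m\le1/4$. For $0\le s\le\ell$ the point
$$z(\phi,s)=(\cos\phi,0)+\epsilon s\,(b,\tau)$$
lies in $K$, because $|\cos\phi|+2As\le|\cos\phi|+p^2/2\le1$. Therefore the functions $U(\phi,s)=\mathcal P(z,b)$ and $V(\phi,s)=\mathcal P_b(z,b)$ satisfy $|U|\le1$ and $|V|\le k$.

By (4.1), $V_s=\epsilon k\mathcal P_a$. Hence
$$U_\phi=(-p+s|b'|)\mathcal P_a+b'V=-\frac{\epsilon p}{k}\big((1-sm)V_s-kmV\big).$$
With $W=k(1-sm)^{k-1}/p$, this reads $\partial_s\big((1-sm)^kV\big)=-\epsilon WU_\phi$. Integrate over $0\le s\le\ell$ and set $Z(\phi)=\int_0^\ell WU\,ds$. The result is
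$$V(\phi,0)=(1-\ell m)^kV(\phi,\ell)+\epsilon\Big(Z'-\ell'\,W(\phi,\ell)U(\phi,\ell)-\int_0^\ell W_\phi U\,ds\Big).\tag{4.2}$$

The function $W$ is positive and decreasing in $s$, and $\int_0^\ell W\,ds\le1/|b'|$. So each of $|Z|$, $\ell W(\phi,\ell)$ and $\int_0^\ell s|W_s|\,ds$ is at most $1/|b'|$. Moreover, since $b''=-b$,
$$W_\phi=-\frac{p'}pW+\frac{m'}m\,sW_s,\qquad\Big|\frac{m'}m\Big|\le\frac1p+\frac\rho{|b'|},\qquad\Big|\frac{\ell'}\ell\Big|\le\frac2p.$$
Thus (4.2) gives
$$|V(\phi,0)-\epsilon Z'|\le k\,e^{-kp|b'|/(4A)}+\frac1{|b'|}\Big(\frac4p+\frac{\rho}{|b'|}\Big).$$
Integrate over $J$, multiply by $\gamma=\rho\sin\psi$, and use $|b'|\ge\rho q/2$. □

THEOREM 4.2. *If $\sigma(C)<\infty$ and $k\ge2$, then $\kappa_k(C)\lesssim\log k+\sigma(C)^{1/2}$.*

*Proof.* We apply Lemma 2.3(i) to $P$. By (3.2), the integrand of $\Delta(h)$ is bounded in absolute value by
$$\min\{2/p,\ k\gamma h\}.\tag{4.3}$$
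If $\gamma\le1/k$, this gives $|LP|\lesssim1$, so suppose that $\gamma>1/k$. It also gives $|\Delta(h)|\lesssim\min\{kh,\log k\}$. Hence the ranges $h\le k^{-2}$ and $h\ge1/4$ contribute $\lesssim\log k$ to $\int_0^1|\Delta(h)|h^{-3/2}dh$.

Let $k^{-2}<h<1/4$. For parameters $\theta\in[\sqrt h,1/2]$ and $M\ge1$ define
$$\Gamma=\{\phi\in(0,\pi):\ q\ge\theta\sin\psi,\ \ p\ge M/(k\gamma)\}.$$
The set $\{q<\theta\sin\psi\}$ is an interval of length at most $\pi\theta\sin\psi$, on which $p\ge\frac12\sin\psi$. By (4.3) it contributes $\lesssim\theta$ to $\Delta(h)$. Again by (4.3), the set $\{p<M/(k\gamma)\}$ contributes $\lesssim\log(1+Mh)$. The contribution of $\Gamma$ is
$$\int_{1-h}^1\gamma\int_\Gamma P_b(\cos\phi,b_u(\phi))\,d\phi\,du .$$

The set $\Gamma$ is a union of at most two compact intervals. On it, for $u\in[1-h,1]$, we have $|b_u'-b_1'|\le h\gamma\le\theta\gamma/2\le\rho q/2$, so Lemma 4.1 applies. Also $p\ge k^{-1}$ and $q\ge k^{-2}$ on $\Gamma$, and therefore
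$$\int_\Gamma\frac{\sin\psi}{pq}\,d\phi\le\int_\Gamma\Big(\frac1p+\frac1q\Big)d\phi\lesssim\log k,\qquad\max_\Gamma\frac{\sin\psi}q+\int_\Gamma\frac{\sin\psi}{q^2}\,d\phi\lesssim\frac1\theta.$$
As $h/\theta\le\theta$, we conclude that
$$|\Delta(h)|\lesssim\theta+\log(1+Mh)+h\log k+hY,\qquad Y:=\int_\Gamma k\gamma\,e^{-k\rho pq/(8A)}\,d\phi .$$

**Case I.** Suppose that $h\le1/A$. Take $\theta=\sqrt h$ and $M=1$. By (3.3), $\rho pq\ge\frac12\gamma\min\{p,q\}$, so $Y\lesssim A$. Hence
$$|\Delta(h)|\lesssim\sqrt h+h\log k+Ah .$$

**Case II.** Suppose that $h>1/A$. Take $\theta=1/2$ and $M=A^2h$. On $\Gamma$ we have $k\rho pq\ge k\gamma p/2\ge M/4+k\gamma p/4$, so $Y\lesssim Ae^{-Ah/32}$ and $hY\lesssim1$. Hence
$$|\Delta(h)|\lesssim1+\log(Ah)+h\log k .$$

Integrating these two bounds against $h^{-3/2}$ over their parts of $(k^{-2},1/4)$ gives $\lesssim\log k+\sqrt A$. □

## 5. Upper bound - the whole space

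In the plane, a mixed derivative can be recovered from two pure directional derivatives by a Fourier multiplier. The following lemma uses a standard Littlewood–Paley argument. Its point is that the constant does not depend on $k$.

LEMMA 5.1. *Let $k\ge6$, and let $G(a,s)$ be smooth and compactly supported on $\mathbb R^2$, with $|(\partial_s\pm k^{-1}\partial_a)^kG|\le1$ for both signs. Let $w:\mathbb R\to\mathbb R$ be supported in a bounded interval $J$, with $\int w=0$, $\int|w|\le\mu$ and total variation at most $V$. Then*
$$\Big|\int w(a)\,\partial_a^2\partial_s^{k-2}G(a,0)\,da\Big|\lesssim\mu\log\Big(2+\frac{V|J|}\mu\Big).$$

*Proof.* Define
$$\nu_\pm(y)=\frac{y^{k-2}(y\pm1/k)^k}{(y+1/k)^{2k}+(y-1/k)^{2k}},$$
so that
$$\xi^2\eta^{k-2}=\sum_\pm\nu_\pm(\eta/\xi)\,(\eta\pm\xi/k)^k\qquad(\xi\neq0).\tag{5.1}$$
We claim that
$$|\nu_\pm^{(j)}(y)|\lesssim(1+|y|)^{-2-j},\qquad j=0,1,2.\tag{5.2}$$
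Since $\nu_\pm(-y)=\nu_\mp(y)$, we may take $y>0$. Then $\nu_+=y^{-2}E/(1+B^2)$ and $\nu_-=B\nu_+$, where
$$E=\Big(1+\frac1{ky}\Big)^{-k},\qquad B=\Big(\frac{y-1/k}{y+1/k}\Big)^k.$$
We have $|B|\le1$, and differentiation gives
$$|B'|\le2y^{-2},\qquad|B''|\le4(y^{-3}+y^{-4}),\qquad|(\log E)'|\le y^{-2},\qquad|(\log E)''|\le2y^{-3}.$$
Hence $|\nu_\pm^{(j)}|\lesssim Ey^{-2}(y^{-1}+y^{-2})^j$. As $k\ge6$, we have $E\le\min\{1,(6y)^6\}$, and (5.2) follows.

Fix a real even Schwartz function $\Psi$ whose Fourier transform is supported in $1/2\le|\xi|\le2$ and satisfies $\sum_{j\in\mathbb Z}\hat\Psi(2^j\xi)^2=1$ for $\xi\ne0$. Put $\Psi_\lambda=\lambda^{-1}\Psi(\cdot/\lambda)$ and $v=\partial_a^2\partial_s^{k-2}G(\cdot,0)$. By (5.1), $\Psi*v$ is the restriction to $s=0$ of
$$\sum_\pm W_\pm*(\partial_s\pm k^{-1}\partial_a)^kG,\qquad\text{where}\quad\hat W_\pm(\xi,\eta)=\hat\Psi(\xi)\,\nu_\pm(\eta/\xi).$$
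The Cauchy–Schwarz inequality, Plancherel's theorem and (5.2) give
$$\|W_\pm\|_1\lesssim\|(1+a^2+s^2)W_\pm\|_2\lesssim1 .$$
Thus $\|\Psi*v\|_\infty\lesssim1$. Applying this to $\lambda^{-k}G(\lambda a,\lambda s)$, we get $\|\Psi_\lambda*v\|_\infty\lesssim1$ for every $\lambda>0$.

Both $\Psi$ and $w$ have integral zero, so $\|\Psi_\lambda*w\|_1\lesssim\min\{\lambda V,\ \mu,\ \mu|J|/\lambda\}$. It remains to insert these bounds into $\int vw=\sum_j\int(\Psi_{2^j}*v)(\Psi_{2^j}*w)$. □

THEOREM 5.2. *For every $k\ge2$ we have $\kappa_k(\mathbb R^2)\lesssim1$.*

*Proof.* By Theorem 3.1 we may take $k\ge6$. Assume (3.1).

**Step 1: compact support.** After mollifying, $F$ is smooth. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For fixed $k$ and $F$, and $1\le j\le k$, the derivatives of order $j$ of $\vartheta(T^{-1}\log\|z\|)$ are $O(T^{-1}\|z\|^{-j})$, while $\nabla^{k-j}F(z)=O(\|z\|^j)$ for $\|z\|\ge1$. Hence the product of these two functions has seminorm at most $1+O(1/T)$, and it has the same $LP$ as $F$. Letting $T\to\infty$, we see that it suffices to treat $F\in C_c^\infty(\mathbb R^2)$.

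**Step 2: the kernel.** Changing variables in the definition of $L$ gives
$$LP=\int_{-\rho}^\rho\int\varphi_b(a)P_{bb}(a,b)\,da\,db,\qquad\varphi_b(a)=\frac{\sqrt{\Phi}}{2\pi(1-a^2)},$$
where $\Phi=\gamma^2(1-a^2)-(b-\alpha a)^2$, and $\varphi_b=0$ where $\Phi\le0$. For a polynomial $Q$ in $b$ alone, Lemma 2.1 gives
$$LQ=\tfrac12\big(Q(\rho)+Q(-\rho)-Q(\alpha)-Q(-\alpha)\big).\tag{5.3}$$
It follows that, for almost every $b$, the mass $\int\varphi_b\,da$ equals
$$m(b):=\tfrac12\big(\rho-\max\{|b|,\alpha\}\big)_+ .$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/2]$ and satisfies $\zeta(s)+\zeta(-s)=1$. The inner integral in $LP$ is even in $b$, so we may insert the factor $2\zeta(b/\rho)$. Then only $b=\rho\cos\chi$ with $0\le\chi\le2\pi/3$ occurs, and
$$\Phi=\rho^2\big(\cos(\chi-\psi)-a\big)\big(a-\cos(\chi+\psi)\big)\le\rho^2\chi^2\psi^2 .$$
Put $\varepsilon=\min\{|\chi-\psi|,|\pi-\psi-\chi|\}$, and ignore the at most two values of $\chi$ at which $\varepsilon=0$. On the support of $\varphi_b$ we have
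$$1-a^2\ge\min\{\sin^2(\chi-\psi),\sin^2(\chi+\psi)\}\gtrsim\varepsilon^2.$$
The continuous function $\varphi_b$ takes each positive value at most four times, since the corresponding equation is quartic. Its total variation is therefore at most
$$4\max\varphi_b\lesssim\rho\chi\psi/\varepsilon^2.\tag{5.4}$$

**Step 3: removing the mass.** Put $\delta=1/(1+\rho\sqrt k)$. Let $J_\chi$ be the interval with centre $\cos\psi$ and radius $(\chi+\delta)(\psi+\chi+\delta)$. It contains $J_0$ and the support of $\varphi_b$. Define
$$w_b=\varphi_b-\frac{m(b)}{|J_0|}\mathbf 1_{J_0},\qquad\bar P(b)=\frac1{|J_0|}\int_{J_0}P(a,b)\,da .$$
Then
$$LP=2\int\zeta(b/\rho)\,m(b)\,\bar P''(b)\,db+2\int\zeta(b/\rho)\int w_bP_{bb}\,da\,db.\tag{5.5}$$
The second distributional derivative of $\zeta(b/\rho)m(b)$ is a measure on $[-\rho,\rho]$ of total variation $\lesssim1$, and $|\bar P|\le1$ on that interval. So the first term in (5.5) is $\lesssim1$ in absolute value.

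For almost every $b$ the function $w_b$ has integral zero, and $\int|w_b|\le2m(b)\le\mu:=\rho(\chi+\delta)^2$. Let $V$ be its total variation. By (5.4) and the inequality $\psi\le\chi+\varepsilon$,
$$\frac{V|J_\chi|}{\mu}\lesssim\frac{\psi(\psi+\chi+\delta)}{\varepsilon^2}+\frac{|J_\chi|}{|J_0|}\lesssim\Big(1+\frac\chi\delta\Big)^2\Big(1+\frac\delta\varepsilon\Big)^2.\tag{5.6}$$

**Step 4: the remainder.** Put $d=1/(k\rho+\sqrt k)$, so that $\rho/d\le\delta^{-2}$. For fixed $b$ consider
$$G(a,s)=(kd)^k\,F\Big(a+\frac{sb}{kd},\ \frac{s\tau}{kd}\Big),$$
which has compact support because $\tau\ne0$. We have $P_{bb}(a,b)=(1-1/k)\,d^{-2}\,\partial_a^2\partial_s^{k-2}G(a,0)$. Also, $(\partial_s\pm k^{-1}\partial_a)^kG$ is a $k$-th derivative of $F$ in the direction $(b\pm d,\tau)$. Its absolute value is at most
$$\big((|b|+d)^2+\tau^2\big)^{k/2}\le\exp\big(\tfrac32-\tfrac12k\rho^2\sin^2\chi\big)\lesssim e^{-\chi/\delta}.$$
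Here we used $\sin\chi\ge\chi/3$ and $\chi/\delta\le3+\rho\sqrt k\,\chi$.

Apply Lemma 5.1 and (5.6), note that $|db|\le\rho\chi\,d\chi$, and substitute $\chi=\delta y$. The absolute value of the second term in (5.5) is then
$$\lesssim\Big(\frac\rho d\Big)^2\delta^4\int_0^\infty e^{-y}(1+y)^3\log\Big(2(1+y)\Big(1+\frac1{\min\{|y-y_1|,|y-y_2|\}}\Big)\Big)dy,$$
where $y_1=\psi/\delta$ and $y_2=(\pi-\psi)/\delta$. The factor in front is at most $1$, and the integral is bounded uniformly in $y_1$ and $y_2$. □

## 6. Lower bounds

**6.1. Test functions.** Suppose that $(1,0)\in D$. Let $G\in C^k(D)$ be complex valued and not necessarily even in $a$. Apply (2.2) to the even part of $\operatorname{Re}(e^{i\theta}G)$ for a suitable real $\theta$. Since $n\ge2$, every $\gamma\ge0$ occurs, and we get
$$\big|\Lambda_{0,\gamma}\big(\nabla^kG(a,0)[(b,\tau)]^k\big)\big|\le\kappa_k(C)\,|G|_{k,D}\,(\gamma^2+\tau^2)^{k/2}.\tag{6.1}$$
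Taking $\tau=1$ and rescaling $b$ gives
$$\big|\Lambda_{0,1}\big(\nabla^kG(a,0)[(\gamma b,1)]^k\big)\big|\le2\kappa_k(C)\,|G|_{k,D}\qquad\text{if }k\gamma^2\le1.\tag{6.2}$$
We shall use sums of functions $G=H(t+ca)$, with $H$ entire and $c\in\mathbb C$. For such a function
$$\nabla^kG(a,t)[(b,\tau)]^k=H^{(k)}(t+ca)\,(\tau+cb)^k .\tag{6.3}$$

LEMMA 6.1. *Let $\omega\ge1$ and $\lambda\in\mathbb C$ satisfy $|\lambda-i\omega|+\omega^2/k\le\varepsilon\le1/4$. Then every continuous $v:[-1,1]\to\mathbb C$ satisfies*
$$\Big|\Lambda_{0,1}\Big(v(a)\big((1+\lambda b/k)^k-e^{i\omega b}\big)\Big)\Big|\lesssim\varepsilon\sqrt\omega\,\max|v| .$$

*Proof.* For $|b|\le1$ we have $|\lambda b/k|\le1/2$, and $j\log(1+\lambda b/k)=i\omega b+O(\varepsilon)$ for $j=k-1$ and $j=k$, with an absolute constant. So the difference in parentheses has modulus $\lesssim\varepsilon$, and its derivative has modulus $\lesssim\varepsilon\omega$. Symmetrize in $(a,b)$ and apply Lemma 2.3(ii). □

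**6.2. The aperture.** We need van der Corput's estimate [13, Theorem 5.9] in the following form. If $\omega$ is a positive integer and a real function $\varphi$ satisfies $|\varphi''|\asymp1/\omega$ on $[0,\omega]$, then
$$\Big|\sum_{j=1}^\omega e^{i\varphi(j)}\Big|\lesssim\sqrt\omega.\tag{6.4}$$

THEOREM 6.2. *For every $C$ and every $k\ge2$ we have $\kappa_k(C)\gtrsim\min\{\sigma(C)^{1/2},k^{1/4}\}$.*

*Proof.* Let $\omega=\lfloor\varepsilon_0\min\{\sigma,\sqrt k\}\rfloor$, where $\varepsilon_0\le1/2$ is a small absolute constant. Since $\kappa_k(C)\ge1$, we may assume that $\omega$ exceeds any given absolute constant. As $\omega<\sigma$, there is a point $(r,t)\in D$ with $r>\omega\operatorname{dist}(t,\mathbb R\setminus I)$. After a translation, a dilation and possibly a reflection,
$$(1,0)\in D\subseteq\{t>-1/\omega\}.$$
Take $G=H(t+ia)$, where
$$H^{(k)}(z)=\sum_{j=1}^\omega c_je^{-jz},\qquad c_j=\cos\sqrt{j^2+\omega^2}.$$
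The second derivative of $\sqrt{s^2+\omega^2}$ is $\asymp1/\omega$ for $0\le s\le\omega$. So (6.4) gives
$$\sup_{\operatorname{Re}z=0}|H^{(k)}(z)|\lesssim\sqrt\omega,\qquad\sum_{j=1}^\omega c_j^2=\frac\omega2+O(\sqrt\omega).$$
By the maximum principle, the maximum modulus of a polynomial of degree at most $\omega$ on the disc of radius $e^{1/\omega}$ is at most $e$ times its maximum modulus on the unit circle. Hence $|H^{(k)}(z)|\lesssim\sqrt\omega$ for $\operatorname{Re}z\ge-1/\omega$, and (6.3) gives $|G|_{k,D}\lesssim\sqrt\omega$.

Take $\gamma=\omega/k$. By Lemma 6.1 with $\lambda=i\omega$ and $\varepsilon=\varepsilon_0^2$, followed by (2.1),
$$\Lambda_{0,1}\big(H^{(k)}(ia)(1+i\gamma b)^k\big)=\sum_{j=1}^\omega c_j\cos\sqrt{j^2+\omega^2}+O(\varepsilon_0^2\omega)=\frac\omega2+O(\sqrt\omega+\varepsilon_0^2\omega),$$
with absolute implied constants. For small $\varepsilon_0$ and large $\omega$ this has modulus at least $\omega/4$. Now (6.2) gives $\kappa_k(C)\gtrsim\sqrt\omega$. □

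**6.3. The logarithm.** The next construction places many test functions at different distances from one boundary point. Their contributions to $\Lambda$ add up, while the seminorm of their sum stays bounded.

THEOREM 6.3. *If $C\ne\mathbb R^2$ and $k\ge2$, then $\kappa_k(C)\gtrsim\log k$.*

*Proof.* We may assume that $k$ is large and, by Theorem 6.2, that $\sigma\le k^{1/30}$. Then $R$ is finite, because $C\ne\mathbb R^2$. Let $s$ be a supergradient of $R$ at some $t_0\in I$. The function $R(t_0)+s(t-t_0)$ is positive on $I$, so $|s|\le\sigma$. After a translation and a dilation,
$$(1,0)\in D\subseteq\{a<1+1/k+st\}.$$

Consider the entire function
$$\Theta(z)=\int_1^2e^{-yz}\,dy-\int_2^3e^{-yz}\,dy=\frac{e^{-z}(1-e^{-z})^2}{z}.$$
It satisfies $|\Theta(z)|\lesssim\min\{|z|,1/|z|\}$ for $\operatorname{Re}z\ge-1$. Let $\omega$ run over the powers of $2$ in $[\omega_0,k^{1/30}]$, where the absolute constant $\omega_0$ is chosen below. Put
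$$\mu=\omega k^{-1/3},\qquad c=\frac{i\mu}{1-i\mu s},\qquad z_\omega(a,t)=\omega^2(1-a+st)+i\omega k^{1/3}t .$$
Since $z_\omega=\omega^2\big(1+(s+i/\mu)(t+ca)\big)$, there is an entire function $H_\omega$ with $H_\omega^{(k)}(t+ca)=\Theta(z_\omega(a,t))$. Let $G=\sum_\omega H_\omega(t+ca)$, where $c$ depends on $\omega$.

We first bound $|G|_{k,D}$. On $D$ we have $\operatorname{Re}z_\omega\ge-\omega^2/k\ge-1$ and $|z_{2\omega}|\ge2|z_\omega|$. Therefore $\sum_\omega|\Theta(z_\omega)|\lesssim1$. Next, $|c|\le\mu\le k^{-3/10}\le1/2$ and $(\operatorname{Re}c)^2\le\mu^4s^2\le1/k$. So every unit vector $(b,\tau)$ satisfies
$$|\tau+cb|^2\le\big(1+2(\operatorname{Re}c)^2\big)\tau^2+\big(\tfrac12+|c|^2\big)b^2\le1+2/k .$$
By (6.3), $|G|_{k,D}\lesssim1$.

Now take $\gamma=k^{-2/3}$ in (6.2). The number $\lambda=kc\gamma=i\omega/(1-i\mu s)$ satisfies $|\lambda-i\omega|\le\omega\mu|s|\le k^{-7/30}$. By Lemma 6.1, the term of $G$ with index $\omega$ contributes
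$$\Lambda_{0,1}\big(\Theta(\omega^2(1-a))\,e^{i\omega b}\big)+O(k^{-1/5}),\tag{6.5}$$
with an absolute implied constant. By (2.1), uniformly for $1\le y\le3$,
$$\Lambda_{0,1}\big(e^{-y\omega^2(1-a)+i\omega b}\big)=e^{-y\omega^2}\cosh\sqrt{y^2\omega^4-\omega^2}\longrightarrow\tfrac12e^{-1/(2y)}\qquad(\omega\to\infty).$$
Hence the main term in (6.5), which depends only on $\omega$, tends to
$$\frac12\int_1^2e^{-1/(2y)}\,dy-\frac12\int_2^3e^{-1/(2y)}\,dy<0 .$$
For large $\omega_0$ and $k$, the real parts of all the numbers (6.5) thus lie below one negative absolute constant. There are $\asymp\log k$ of them, and (6.2) gives the result. □

Theorem 1.1 is now proved.

**6.4. The constant exceeds one.** We finish by showing that the equality $\kappa_1(C)=\kappa_2(C)=1$ extends to no higher order, even when $C=\mathbb R^2$.

PROPOSITION 6.4. *For every $C$ and every $k\ge3$ we have $\kappa_k(C)\ge1+2\cos^k(\pi/k)>1$.*

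*Proof.* Assume that $(1,0)\in D$. Let $G_0=\operatorname{Re}(t+ia)^k/k!$, so that $\nabla^kG_0$ is constant and has norm $1$. With $\vartheta$ as in the proof of Theorem 5.2, the function $\vartheta_T(z)=\vartheta(3+T^{-1}\log\|z\|)$ equals $1$ near the origin and vanishes for $\|z\|\ge e^{-T}$. Since $G_0$ is homogeneous of degree $k$, we have $\nabla^k(\vartheta_TG_0)=\vartheta_T\nabla^kG_0+O(1/T)$ for fixed $k$. Hence
$$G(a,t)=G_0(a,t)-2(\vartheta_TG_0)(a-1,t)-2(\vartheta_TG_0)(a+1,t)$$
satisfies $|G|_{k,D}\le1+O(1/T)$.

In (6.1) take $\gamma=\sin(\pi/k)$ and $\tau=\cos(\pi/k)$, and put $Q(b)=\operatorname{Re}(\tau+ib)^k$. The two point evaluations in $\Lambda_{0,\gamma}$ contribute $-Q(0)=-\tau^k$. By dominated convergence and (5.3), the integral part tends to $LQ=-1-\tau^k$ as $T\to\infty$. The left side of (6.1) therefore tends to $1+2\tau^k$. □
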